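\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eN}{\varepsilon_N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp conditions for inference on risk heterogeneity\\ with a rare group and a rare outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparisons of clinical risk between populations often involve a small subgroup and an uncommon outcome at once. Xu, Maity and Dubin (2026) proved that an orthogonal score gives an asymptotically normal estimate of covariate-adjusted heterogeneity when the group proportions are fixed and three nuisance estimates converge faster than $N^{-1/4}$, where $N$ is the sample size. We correct their score using two runs of stochastic gradient descent on the majority group. Under overlap, we obtain the same limit law from weaker rate conditions, for any minority size $n$ and prevalence $q$ with $nq\to\infty$. For the logistic model we also determine exactly when an efficient estimator exists. If the baseline log odds and the density ratio between the groups have H\"older smoothness $s$ and $a$ in dimension $d$, with no smoothness imposed on the covariate distribution, the necessary and sufficient condition is
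\[
\sqrt{nq}\,\Big[N^{-(s+a)/d}+q\Big\{N\log\frac{eN}{nq}\Big\}^{-2s/d}\Big]\to0 .
\]
\end{abstract}

\section{Introduction}\label{s:intro}

A large clinical database may hold little direct information about the patients of interest. In the intensive care data analyzed by \citet{xu}, there are 37,043 Caucasian patients, with 3,616 deaths, and 522 Asian patients, with 49 deaths. Both margins of this table are unbalanced. To judge whether such data can support a covariate-adjusted comparison of mortality, one needs to know how each count enters the requirements for valid inference.

Let $Y$ be the outcome, $X$ the covariates, and $T=0$ the label of the minority group. The linear adjustment model of \citet{maity} is
\begin{equation}\label{eq:intro}
\logit P(Y=1\mid X,T=0)-\logit P(Y=1\mid X,T=1)=X^\top\alpha ,
\end{equation}
with the majority log odds left unspecified. \citet{xu} estimate coordinates of $\alpha$ from a Neyman orthogonal score \citep{dml}; related scores appear in \citet{gao} and \citet{lzz}. Their Theorem 1 gives asymptotic normality if the baseline, the propensity score and the remaining coordinates of $\alpha$ are each estimated with error $o_p(N^{-1/4})$. It concerns a fixed distribution, and a corollary describes the limiting variance as the minority proportion decreases.

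Several lines of work relax rate conditions of this type. With comparable group sizes, series estimators \citep{donald} and higher-order influence functions \citep{robins08,liu17} attain the parametric rate for partially linear regression and doubly robust functionals when two smoothness indices sum to more than $d/2$. \citet{robins09} give lower bounds. Recent second-order corrections include those of \citet{bjnw}, \citet{cs} and \citet{et}, and corrections for nonlinear functionals of a regression are studied in \citet{deep}. \citet{gu} dispense with the propensity model in partially linear regression.

With unbalanced groups, \citet{zcb} and \citet{testa} develop first-order doubly robust theory. \citet{ai} show that matching estimates the effect on $n$ treated units with negligible bias if the regression is Lipschitz and the number of controls grows faster than $n^{d/2}$. For parametric logistic regression, \citet{wang} shows that the number of events is the effective sample size. We know of no necessary and sufficient condition for model \eqref{eq:intro} when the group and the outcome may both be rare.

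Two difficulties arise. First, neither nuisance function can be learned from the full sample size. With $n$ minority patients and prevalence of order $q$, the propensity score is learned from $n$ observations and the baseline from about $Nq$ events. Second, the odds ratio is not collapsible \citep{gail}. Variation in the baseline that the fit misses therefore causes bias even if the two groups have the same covariate distribution.

We address both by fitting the majority residuals with stochastic gradient descent. The fit is far too noisy to be a good predictor. However, its mean is a self-adjoint transformation of the residual function under every covariate distribution, so its bias averages out over the minority group.

Our contributions are as follows. (i) For general links and arbitrary initial learners, we prove the limit law of \citet{xu} with a smaller remainder, uniformly in the degree of imbalance (Theorem \ref{thm:normal}). (ii) For the logistic model over H\"older classes, we give the exact condition on $(N,n,q)$ for an estimator with the same expansion to exist (Theorem \ref{thm:sharp}). The condition includes a logarithmic factor, which we both attain and prove necessary. Section \ref{s:method} presents the estimator and its limit law, Section \ref{s:sharp} gives the exact condition, and Section \ref{s:disc} discusses limitations. Proofs are in the appendices.

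\section{Methodology}\label{s:method}

\subsection{Problem setup}

We observe $(X_i,Y_i,T_i)$, $i\le N$, with $X_i\in\mathbb R^d$ and $d$ fixed. We condition on the labels throughout. The observations are then independent, with law $P_t$ in group $T=t$. The minority group has size $n$, and we write $p=n/N\le2/3$ and $\omega=n/(N-n)$. The laws may change with $N$. With $W=Y/q$, the model is
\begin{equation}\label{eq:model}
\E[W\mid X,T]=\sigma\{\xi^\star(X)+(1-T)X^\top\alpha^\star\},
\end{equation}
in either of two settings.
\begin{itemize}
\item \emph{General link:} $q=1$, and $\sigma$ is a fixed $C^3$ function with $\sigma'>0$.
\item \emph{Logistic link:} $Y$ is binary, $q=q_N\in(0,1]$ is a given scale for the prevalence, and $\sigma(t)=e^t/(1+qe^t)$. This is \eqref{eq:intro} with majority log odds $\log q+\xi^\star(X)$.
\end{itemize}
We assume $nq\to\infty$ and put $\eN=(nq)^{-1/2}$.

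Let $r$ be the density of the minority covariate law with respect to the majority covariate law. The propensity score is then $\pi=1/(1+\omega r)$. The inner product $\ip\cdot\cdot$ and the norms $\|\cdot\|_k$, with $\|\cdot\|=\|\cdot\|_2$, refer to the majority covariate law. We write $|\cdot|$ for the Euclidean norm. The positive constants $c,C$ do not depend on $N$, $n$, $q$ or the laws.

Put $\mu=\sigma(\xi^\star)$, $\mu_0=\sigma(\xi^\star+x^\top\alpha^\star)$, $v_1=\sigma'(\xi^\star)$, $v_0=\sigma'(\xi^\star+x^\top\alpha^\star)$ and $\kappa=v_1/(v_1+\omega rv_0)$. Up to sign and scale, the score of \citet{xu} for the whole vector $\alpha$, at the true parameters, is
\[
S_i=X_i\big[(1-T_i)\kappa(X_i)\{W_i-\mu_0(X_i)\}-T_i\{1-\kappa(X_i)\}\{W_i-\mu(X_i)\}\big].
\]
Define $A=\E_0[\kappa v_0XX^\top]$, $\Omega=(q/n)\sum_i\var(S_i)$ and $V=A^{-1}\Omega A^{-1}$. In line with their Remark 1, we call an estimator \emph{efficient} if
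\begin{equation}\label{eq:eff}
\hat\alpha-\alpha^\star=A^{-1}\frac1n\sum_{i=1}^NS_i+o_p(\eN).
\end{equation}
By the partitioned inverse formula, a subvector of \eqref{eq:eff} is the expansion based on their projected score. When $q=1$, their variance under $\sqrt N$ scaling is the corresponding block of $V/p$.

\subsection{A score with a second-order correction}\label{s:score}

Let $F(u,t)=\sigma\{\sigma^{-1}(u)+t\}$, so that $\mu_0=F(\mu,x^\top\alpha^\star)$, and let $b=F_{uu}/(2F_u)$. For the logistic link,
\begin{equation}\label{eq:F}
F(u,t)=\frac{ue^t}{1+qu(e^t-1)},\qquad b(u,t)=-\frac{q(e^t-1)}{1+qu(e^t-1)} .
\end{equation}
In both settings, when $\sigma^{-1}(u)$ and $t$ are bounded, the derivatives of $F$ up to order three are bounded and
\begin{equation}\label{eq:Fb}
F_u\ge c,\qquad |b|+|\partial_tb|\le Cq,\qquad |F_{uuu}|\le Cq^2 .
\end{equation}

Split each group into four equal folds, ignoring rounding, and let $m=(N-n)/4$. Fold 1 supplies initial estimates $\hat\xi$, $\hat r$ and $\tilde\alpha$. It also supplies an estimate $\hat\phi$ of the weight
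\[
\phi(x)=x\,v_0(x)/\{v_1(x)+\omega r(x)v_0(x)\},
\]
for instance by substitution. Put $\hat\mu=\sigma(\hat\xi)$, and let $g=\mu-\hat\mu$ be the error of the baseline fit.

Choose a finite-dimensional feature map $z$ with $\sup_x|z(x)|^2\le\eta\le1$. It may depend on fold 1. For the majority observations of one fold, let $R_j=W_j-\hat\mu(X_j)$, whose conditional mean is $g(X_j)$. Compute
\begin{equation}\label{eq:sgd}
\theta_0=0,\quad \theta_j=\theta_{j-1}+z(X_j)\{R_j-z(X_j)^\top\theta_{j-1}\},\quad
g^{(j)}=z^\top\theta_j,\quad \bar g_m=\frac1m\sum_{j=0}^{m-1}g^{(j)} .
\end{equation}
Let $\hat g_1$ and $\hat g_2$ be the averages $\bar g_m$ obtained from folds 2 and 3. Using independent fits, in the spirit of double cross-fitting \citep{nr}, keeps their variance out of the mean of $\hat g_1\hat g_2$.

Write $\bP_0$ and $\bP_1$ for the averages over the minority and majority observations in fold 4. Our estimating function is
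\begin{equation}\label{eq:Psi}
\Psi(\alpha)=\bP_0\Big[\hat\phi\Big\{\frac{W-F}{F_u}-\hat g_1-b\,\hat g_1\hat g_2\Big\}\Big]
-\bP_1\big[\hat\phi\,\hat r\,(W-\hat\mu-\hat g_1)\big],
\end{equation}
where $F$, $F_u$ and $b$ are evaluated at $(\hat\mu(X),X^\top\alpha)$. Take a root of $\Psi$ nearest to $\tilde\alpha$, or $\tilde\alpha$ itself if there is no root. The estimator $\hat\alpha$ averages this value over the four cyclic assignments of the folds.

\subsection{Statistical inference}

Fix a constant $B$. We use two assumptions.

\begin{assumption}\label{a:model}
Model \eqref{eq:model} holds, with $X\in[-1,1]^d$, $|\xi^\star|\le B$, $|\alpha^\star|\le B$, $0\le r\le B$ and $\E_0[XX^\top]\succeq I/B$. For a general link, also $\E[|Y|^3\mid X,T]\le B$ and $\var(Y\mid X,T)\ge1/B$.
\end{assumption}

The covariates need not have a density. The bound on $r$ is an overlap condition, which does not appear in the statement of Theorem 1 of \citet{xu}. It places no lower bound on $p$.

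\begin{assumption}\label{a:pilot}
The estimates $\hat\xi$, $\hat r\ge0$, $\tilde\alpha$ and $\hat\phi$ are bounded by a constant, $\eta\to0$, and
\[
\|\hat\xi-\xi^\star\|+|\tilde\alpha-\alpha^\star|+\sqrt p\,\|\hat r-r\|+\|\hat\phi-\phi\|=o_p(1).
\]
\end{assumption}

No rates are imposed here. If $\hat\phi$ is obtained by substitution, the last term is controlled by the other three. If $\hat\xi$ is consistent and uses only majority observations, then $\tilde\alpha$ may be the unpenalized linear adjustment estimator, projected on $\{|\alpha|\le B\}$. Indeed, its average loss divided by $q$ is convex, has gradient $O_p(\eN+\|\hat\xi-\xi^\star\|)$ at $\alpha^\star$, and has Hessian bounded below near $\alpha^\star$ with probability tending to one.

The remainder depends on the part of each error that the features cannot represent. Define
\[
\rho_t(f)^2=\min_\theta\big\{\|f-z^\top\theta\|^2+|\theta|^2/t\big\},\qquad \rho=\rho_m,
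\]
summing over coordinates when $f$ is a vector. With $u_1=\hat\phi(r-\hat r)$ and $u_2=\hat\phi\,r\,b(\hat\mu,x^\top\alpha^\star)\,g$, let $\cR$ be the largest value, over the four assignments, of
\begin{equation}\label{eq:R}
\rho(g)\{\rho(u_1)+\rho(u_2)+q\rho(g)\}+q^2\|g\|_3^3 .
\end{equation}

\begin{theorem}\label{thm:normal}
Under Assumptions \ref{a:model} and \ref{a:pilot}, the eigenvalues of $V$ lie in $[c,C]$, and
\[
\hat\alpha-\alpha^\star=A^{-1}\frac1n\sum_{i=1}^NS_i+o_p(\eN)+O_p(\cR).
\]
If $\sqrt{nq}\,\cR=o_p(1)$, then $\hat\alpha$ is efficient and $\sqrt{nq}\,V^{-1/2}(\hat\alpha-\alpha^\star)\to\mathbf N(0,I)$ in distribution.
\end{theorem}

Since $\rho(f)\le\|f\|$, every feature map gives
\begin{equation}\label{eq:first}
\cR\le C\max\|g\|\big(\|\hat r-r\|+q\|g\|\big),
\end{equation}
where the maximum is over the four assignments. This is the usual bound for a first-order orthogonal score, which is the case $z=0$. For fixed $p$ and $q=1$, the $o_p(N^{-1/4})$ conditions of \citet{xu} on $\hat\xi$ and $\hat\pi$ therefore imply our condition. We need no rate for the remaining coordinates of $\alpha$.

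With suitable features, the rate required of the initial fit falls to $\|g\|_3=o_p(n^{-1/6})$ when $q=1$. If $p\to0$, one may set $\hat r=1$ and fit no propensity model; it then suffices that $\rho(g)+q^2\|g\|_3^3=o_p(\eN)$.

To estimate $V$, form $\hat S_i$, $\hat\kappa$ and $\hat v_0$ by substituting the initial estimates from the assignment in which observation $i$ lies in fold 4. Put
\[
\hat A=\frac1n\sum_{i:T_i=0}(\hat\kappa\hat v_0)(X_i)X_iX_i^\top,\qquad
\hat\Omega=\frac qn\sum_i\hat S_i\hat S_i^\top,\qquad \hat V=\hat A^{-1}\hat\Omega\hat A^{-1}.
\]

\begin{lemma}\label{l:var}
Under Assumptions \ref{a:model} and \ref{a:pilot}, $\hat V-V=o_p(1)$.
\end{lemma}

\noindent\textbf{Confidence interval.} If $\sqrt{nq}\,\cR=o_p(1)$, the interval $\hat\alpha_j\pm1.96\{\hat V_{jj}/(nq)\}^{1/2}$ has asymptotic coverage $95\%$.

\section{The exact sample size requirement}\label{s:sharp}

For $t>0$, let $\cH^t(B)$ contain the functions on $[-1,1]^d$ whose derivatives up to order $\lceil t\rceil-1$ are bounded by $B$, and whose derivatives of that order are H\"older continuous with exponent $t-\lceil t\rceil+1$ and constant $B$. Let $\cH^0(B)$ contain all measurable functions bounded by $B$.

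Fix $B\ge256$. Let $\cP_N(s,a)$ be the set of pairs $(P_0,P_1)$ that follow the logistic model, satisfy Assumption \ref{a:model}, and have $\xi^\star\in\cH^s(B)$ and $r\in\cH^a(B)$. An estimator is efficient over $\cP_N(s,a)$ if \eqref{eq:eff} holds along every sequence of laws in these sets. Define
\begin{equation}\label{eq:Delta}
\Delta_N=\sqrt{nq}\,(\psi_1+\psi_2),\qquad \psi_1=N^{-(s+a)/d},\qquad
\psi_2=q\Big(N\log\frac e{pq}\Big)^{-2s/d}.
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $s>0$ and $a>0$, and consider any sequences $n\le2N/3$ and $q\le1$ with $nq\to\infty$.
\begin{enumerate}
\item[(a)] An estimator that is efficient over $\cP_N(s,a)$ exists if and only if $\Delta_N\to0$.
\item[(b)] If $\Delta_N\to\infty$, then for every estimator $\check\alpha$, every coordinate $j$ and every $t>0$,
\[
\liminf_{N\to\infty}\ \sup_{\cP_N(s,a)}P\big(\sqrt{nq}\,|\check\alpha_j-\alpha_j^\star|>t\big)\ge\tfrac12 .
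\]
\end{enumerate}
The same statements hold for $a=0$ if $s<d/2$ and $p\to0$.
\end{theorem}

The estimators constructed for (a) satisfy Assumption \ref{a:pilot}, so Lemma \ref{l:var} and the confidence interval apply to them. Table \ref{tab} compares the exact condition with the one obtained from \eqref{eq:first} at the usual rates $\|g\|\asymp(Nq)^{-s/(2s+d)}$ and $\|\hat r-r\|\asymp n^{-a/(2a+d)}$.

\begin{table}[ht]
\centering
\caption{Total sample size needed for efficient inference when $s<d/4$. In each case $N$ divided by the entry must tend to infinity.}\label{tab}
\begin{tabular}{lcc}
\toprule
Density ratio & First-order bound \eqref{eq:first} & Necessary and sufficient\\
\midrule
Only bounded ($a=0$, $p\to0$) & $n\,(nq)^{d/(2s)}$ & $(nq)^{d/(2s)}$\\
As smooth as the baseline ($a=s$) & $(nq)^{d/(2s)}$ & $(nq)^{d/(4s)}$\\
Very smooth ($a\ge d/2$, $q=1$) & $n^{1/2+d/(4s)}$ & $n^{d/(4s)}/\log n$\\
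\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The roles of the counts]
The number of minority events, of order $nq$, sets the precision. The confounding term $\psi_1$ depends on the full sample size $N$, although the two nuisance functions are learned from only $Nq$ and $n$ observations, both of which may be much smaller.
\end{remark}

\begin{remark}[Non-collapsibility]
The term $\psi_2$ is unavoidable even when it is known that $r=1$. Its factor $q$ reflects the near collapsibility of the odds ratio for rare outcomes. The logarithm appears because a correction computed from the majority alone can tolerate a variance inflation of almost $1/(pq)$. We spend this on a polynomial extrapolation of the iterates in \eqref{eq:sgd}, which is needed only when $a>s$ and $s<d/4$.
\end{remark}

\section{Discussion}\label{s:disc}

The limit law of \citet{xu} remains attainable well beyond their rate conditions, and for the logistic model over H\"older classes $\Delta_N\to0$ marks exactly how far. A rough baseline and a rough propensity score can both be offset by a larger majority sample.

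The results have limitations. They assume overlap, a correct mean model and fixed $d$, so they do not cover a heterogeneity vector of growing dimension. The correction in Theorem \ref{thm:normal} needs only one pass over each fold. In contrast, the initial fits used for Theorem \ref{thm:sharp} are theoretical devices that depend on $(s,a,B)$. The lower bounds use discrete covariate laws, and the requirement may be weaker if the majority covariate density is known or smooth. We have not studied finite-sample performance.

\appendix

\section{Proofs of Theorem \ref{thm:normal} and Lemma \ref{l:var}}\label{app:A}

Let $(\cK f)(x)=z(x)^\top\E[z(X)f(X)]$ and $G=I-\cK$. The operator $\cK$ is self-adjoint with spectrum in $[0,1]$. The ridge regression formula gives $\rho_t(f)^2=\ip f{(I+t\cK)^{-1}f}$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:spec}
0\le\Gamma(\lambda)\le\min\{1,(t\lambda)^{-1}\}\text{ on }[0,1]
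\quad\Longrightarrow\quad|\ip f{\Gamma(\cK)f'}|\le2\rho_t(f)\rho_t(f').
\end{equation}

The next lemma uses the potential argument of \citet{clw} and the separation into noisy and noiseless runs familiar from \citet{bm}. Its last inequality, which is a product of two approximation errors, is the one that yields the improvement.

\begin{lemma}\label{l:sgd}
Let $(X_j,R_j)$ be i.i.d., with $\E[R\mid X]=g(X)\in L_2$ and $\var(R\mid X)\le\varsigma^2$, and let norms refer to the law of $X$. Then \eqref{eq:sgd} satisfies $\E g^{(j)}=g-G^jg$. Moreover $\bar g_m-g=\nu-h$, where for every $f\in L_2$,
\begin{align*}
\sup_x\E\nu(x)^2&\le\eta\varsigma^2, & \E\ip f\nu^2&\le2\varsigma^2\|f\|^2/m,\\
\E\|h\|^2&\le4\rho_m(g)^2, & \E\ip fh^2&\le12\rho_m(f)^2\rho_m(g)^2 .
\end{align*}
\end{lemma}

\begin{proof}
Given the past, the mean of $g^{(j)}-g$ is $G(g^{(j-1)}-g)$, which proves the first claim. The recursion is linear in the responses. Let $\nu^{(j)}$ be its output for the responses $R_i-g(X_i)$, and $g-h^{(j)}$ its output for the responses $g(X_i)$. Let $\nu$ and $h$ be the averages of $\nu^{(j)}$ and $h^{(j)}$ over $j<m$.

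In the first run, put $\Sigma=\E zz^\top$. If $\E\theta_{j-1}\theta_{j-1}^\top\preceq\varsigma^2I$, then
\[
\E\theta_j\theta_j^\top\preceq\varsigma^2(I-2\Sigma+\eta\Sigma)+\varsigma^2\Sigma\preceq\varsigma^2I .
\]
By induction $\E\nu^{(j)}(x)^2\le\eta\varsigma^2$ for all $j$ and $x$. The same holds for $\nu$ by convexity.

In the second run, fix $\theta$ and let $f_\theta=g-z^\top\theta$. Evaluating all functions at $X_j$,
\[
|\theta_j-\theta|^2-|\theta_{j-1}-\theta|^2
=2h^{(j-1)}(f_\theta-h^{(j-1)})+|z|^2(h^{(j-1)})^2
\le2f_\theta^2-\tfrac12(h^{(j-1)})^2 .
\]
Take expectations, sum over $j$ and minimize over $\theta$. This gives
\begin{equation}\label{eq:regret}
\sum_{j<m}\E\|h^{(j)}\|^2\le4m\rho_m(g)^2,
\end{equation}
and hence the bound on $\E\|h\|^2$.

In either run, let $U_i$ be the $i$th response minus its prediction. The centered $j$th iterate is $\sum_{i\le j}G^{j-i}M_i$, where $M_i$ is the function $z(\cdot)^\top z(X_i)U_i$ minus its mean given the past. The inner product of $f$ with the centered average is therefore the martingale sum
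\[
\frac1m\sum_{i=1}^{m-1}\big\{f_i(X_i)U_i-\E[f_i(X_i)U_i\mid\text{past}]\big\},\qquad
f_i=z^\top\vartheta_i,\quad \vartheta_i=\E\Big[z\sum_{t=0}^{m-i-1}G^tf\Big].
\]
Its variance is at most $m^{-2}\sum_i\E[f_i(X_i)^2U_i^2]$.

In $L_2$ we have $f_i=(I-G^{m-i})f$, so $\|f_i\|\le\|f\|$. The first run has mean zero and $\E[U_i^2\mid X_i]\le2\varsigma^2$. This gives the bound on $\E\ip f\nu^2$.

For the second run, $\lambda\{\sum_{t<m-i}(1-\lambda)^t\}^2\le m\min\{1,(m\lambda)^{-1}\}$. Thus \eqref{eq:spec} gives $\sup_xf_i(x)^2\le|\vartheta_i|^2\le2m\rho_m(f)^2$. Here $U_i=h^{(i-1)}(X_i)$, so \eqref{eq:regret} yields $\var\ip fh\le8\rho_m(f)^2\rho_m(g)^2$. Finally, $\E h=m^{-1}\sum_{j<m}G^jg$, and \eqref{eq:spec} gives $|\E\ip fh|\le2\rho_m(f)\rho_m(g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Fix one assignment of the folds and condition on fold 1. In both settings, $\E[|W|^k\mid X,T]\le Cq^{1-k}$ for $k=1,2,3$, and $\var(W\mid X,T)\ge c/q$. Lemma \ref{l:sgd} applies with $\varsigma^2=C/q$. Write $D_k=\hat g_k-g=\nu_k-h_k$ for $k=1,2$. Then
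\begin{equation}\label{eq:D}
q\,\E\|D_k\|^2\le C(\eta+\|g\|^2)=o_p(1).
\end{equation}
For any function $f$ determined by folds 1--3, Chebyshev's inequality gives
\begin{equation}\label{eq:emp}
\bP_0f=\ip rf+O_p(\|f\|/\sqrt n),\qquad \bP_1f=\ip1f+O_p(\|f\|/\sqrt n).
\end{equation}

\emph{Step 1: the score at $\alpha^\star$.} Taylor's theorem and \eqref{eq:Fb} give $(\mu_0-F)/F_u=g+bg^2+O(q^2|g|^3)$. Hence $\Psi(\alpha^\star)=I_1+I_2+I_3+O_p(q^2\|g\|_3^3)$, where
\begin{align*}
I_1&=\bP_0[\hat\phi(W-\mu_0)/F_u]-\bP_1[\hat\phi\hat r(W-\mu)],\\
I_2&=-\bP_0[\hat\phi D_1]+\bP_1[\hat\phi\hat rD_1],\\
I_3&=\bP_0[\hat\phi b(g^2-\hat g_1\hat g_2)].
\end{align*}

At the true nuisance values, $\phi/F_u=\kappa x$ and $\omega\phi r=(1-\kappa)x$. With these weights, $I_1$ would equal $(4/n)\sum_{\text{fold }4}S_i$. Using the estimated weights adds a centered term with variance at most
\[
C\eN^2\big(\|\hat\phi-\phi\|^2+\|g\|^2+p\|\hat r-r\|^2\big)=o_p(\eN^2).
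\]

By \eqref{eq:D} and \eqref{eq:emp}, $I_2=-\ip{u_1}{D_1}+o_p(\eN)$. Lemma \ref{l:sgd} gives
\[
\ip{u_1}{D_1}=O_p\{\|u_1\|(mq)^{-1/2}+\rho(u_1)\rho(g)\}.
\]
The first term is at most $C\eN\sqrt p\,\|\hat r-r\|=o_p(\eN)$.

For $I_3$, use the identity
\[
\hat g_1\hat g_2-g^2=gD_1+gD_2+D_1\nu_2-\nu_1h_2+h_1h_2 .
\]
The argument for $I_2$ shows that the first two terms contribute $o_p(\eN)+O_p\{\rho(u_2)\rho(g)\}$, because $\|u_2\|\le C\|g\|$. For the third term, the independence of the two runs and Lemma \ref{l:sgd} give
\[
\E\|\hat\phi bD_1\nu_2\|^2\le Cq\,\E\|D_1\|^2,\qquad
\E|\ip{\hat\phi brD_1}{\nu_2}|^2\le Cq\,\E\|D_1\|^2/m .
\]
By \eqref{eq:D} and \eqref{eq:emp}, its contribution is $o_p(n^{-1/2})$. The fourth term is treated in the same way, with the runs exchanged. The last satisfies $\E|\bP_0[\hat\phi bh_1h_2]|\le Cq\rho(g)^2$. Altogether,
\begin{equation}\label{eq:Psistar}
\Psi(\alpha^\star)=\frac4n\sum_{\text{fold }4}S_i+o_p(\eN)+O_p(\cR).
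\end{equation}

\emph{Step 2: the linear term.} We have $\kappa\ge c$ and $1-\kappa\le C\omega$. So the eigenvalues of $A$ and $\Omega$ lie in $[c,C]$, and $\sum_i\E|S_i|^3\le Cn/q^2$. The Lyapunov ratio is $O(\eN)$. Therefore $(q/n)^{1/2}\Omega^{-1/2}\sum_iS_i\to\mathbf N(0,I)$.

\emph{Step 3: the root.} Since $F_t/F_u=\sigma'(\hat\xi)$,
\[
\partial_\alpha\Psi(\alpha)=-\bP_0\big[\hat\phi X^\top\{\sigma'(\hat\xi)+(W-F)F_{ut}/F_u^2+(\partial_tb)\hat g_1\hat g_2\}\big].
\]
The first term in braces contributes $-A+o_p(1)$. The second contributes $O_p(\eN+\|g\|)$ at $\alpha^\star$, and is locally Lipschitz in $\alpha$ with constant $C\bP_0(1+|W|)=O_p(1)$. The third is bounded by $Cq\bP_0|\hat g_1\hat g_2|$, which is $o_p(1)$ by \eqref{eq:D}.

By \eqref{eq:first} and \eqref{eq:Psistar}, we can choose $\delta_N\to0$ with $|\Psi(\alpha^\star)|+|\tilde\alpha-\alpha^\star|=o_p(\delta_N)$. On the ball $|\alpha-\alpha^\star|\le\delta_N$, the map $\alpha\mapsto\alpha+A^{-1}\Psi(\alpha)$ has derivative $o_p(1)$ uniformly. With probability tending to one it is a contraction of the ball into itself. Its fixed point equals $\alpha^\star+\{I+o_p(1)\}A^{-1}\Psi(\alpha^\star)$. This point is within $o_p(\delta_N)$ of $\tilde\alpha$, so it is the nearest root. Insert \eqref{eq:Psistar} and average over the four assignments.
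\end{proof}

\begin{proof}[Proof of Lemma \ref{l:var}]
The function $1-\kappa$ is $\omega$ times a Lipschitz function of $(r,\xi^\star,x^\top\alpha^\star)$. Conditioning on the initial estimates, one assignment at a time, gives $\hat A-A=o_p(1)$ and
\[
\frac qn\sum_i|\hat S_i-S_i|^2=O_p\big(\|g\|^2+|\tilde\alpha-\alpha^\star|^2+p\|\hat r-r\|^2\big)=o_p(1).
\]
For independent centered variables, $\E|\sum_iZ_i|^{3/2}\le2\sum_i\E|Z_i|^{3/2}$ \citep{vbe}. Each entry of $(q/n)\sum_iS_iS_i^\top-\Omega$ thus has absolute moment of order $3/2$ at most $C(q/n)^{3/2}n/q^2=C\eN$. The Cauchy--Schwarz inequality now gives $\hat\Omega-\Omega=o_p(1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}: sufficiency}\label{app:B}

\subsection{Features and initial fits}

At level $l=0,\dots,l^*$, partition $[-1,1]^d$ into $2^{ld}$ congruent cubes $Q$ with centers $x_Q$. For each cube, take the monomials of degree at most $d$ in $2^l(x-x_Q)$, multiplied by
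\[
c_d\sqrt\eta\,(l^*-l+1)^{-1}\,1\{x\in Q\}.
\]
Let $z$ collect all these functions. For a small enough constant $c_d$, we have $|z|^2\le\eta$.

\begin{lemma}\label{l:approx}
Let $0<t<d/2$, and let $f$ satisfy the conditions defining $\cH^t(C)$ on a cube $Q$ of level $l_0\le l^*$. There is a vector $\theta$, using only features supported in $Q$, with
\[
\sup_Q|f-z^\top\theta|\le C'2^{-l^*t},\qquad
\eta|\theta|^2\le C'\{(l^*+1)^2+2^{l^*(d-2t)-l_0d}\}.
\]
\end{lemma}

\begin{proof}
Let $f_l$ be the piecewise Taylor polynomial of $f$ on the subcubes of level $l$, so that $\sup_Q|f-f_l|\le C2^{-lt}$. Write $f_{l^*}=f_{l_0}+\sum_{l>l_0}(f_l-f_{l-1})$ and represent each term at its own level. Norms on polynomials of fixed degree are equivalent. The monomial coefficients are therefore $O(1)$ for $f_{l_0}$ and $O(2^{-lt})$ for $f_l-f_{l-1}$. Hence
\[
\eta|\theta|^2\le C(l^*+1)^2+C\sum_{l_0<l\le l^*}2^{(l-l_0)d-2lt}(l^*-l+1)^2,
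\]
and the claim follows from $d>2t$.
\end{proof}

We need smooth initial fits with $L_3$ and $L_4$ guarantees under any covariate law. We adapt the minimum distance method of \citet{yatracos}, applying it at all scales at once. We use the fact that $\cH^s(B)$ has a $t$-net in the supremum norm with log cardinality at most $Ct^{-d/s}$ \citep[Theorem 2.7.1]{vw}.

\begin{lemma}\label{l:pilot}
Let $\cF$ be a uniformly bounded class with $t$-nets of log cardinality at most $Ct^{-d/s}$. Suppose $m$ i.i.d.\ binary observations satisfy $\E[Y\mid X]=qf(X)$ with $f\in\cF$, and $m'=mq\to\infty$. There is an estimator $\hat f\in\cF$ such that, with probability tending to one uniformly in $f$ and the covariate law,
\[
\|\hat f-f\|_k^k\le C\{(m')^{-ks/(2s+d)}+(\log m')^2/m'\},\qquad k=2,3,4 .
\]
\end{lemma}

\begin{proof}
Let $\epsilon=(m')^{-s/(2s+d)}$. For each dyadic $t\in[\epsilon,1]$, consider the sets $E=\{f_1-f_2>3t\}$ with $f_1,f_2$ in a $t$-net. Let $m_E$ count the covariates in $E$, and put $H_t=C_1(t^{-d/s}+\log m')$. For large $C_1$, Bernstein's inequality and a union bound show that, with probability tending to one, all these $t$ and $E$ satisfy
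\[
\Big|\sum_{i:X_i\in E}\{Y_i-qf(X_i)\}\Big|\le\sqrt{qm_EH_t}+H_t,\qquad mP(E)\le2m_E+H_t .
\]
Choose $\hat f$ from a finite $1/m$-net in $\cF$ so that it satisfies all the first inequalities with $1$ added on the right. On the event above, the point of the net nearest to $f$ qualifies.

Take $f_1,f_2$ within $t$ of $\hat f,f$. The corresponding $E$ contains $\{\hat f-f>5t\}$, and $\hat f-f>t$ on $E$. Thus $tqm_E\le2\sqrt{qm_EH_t}+2H_t+1$, which gives $qm_E\le CH_t/t^2$. The opposite sign is symmetric, so $P(|\hat f-f|>5t)\le CH_t/(m't^2)$. Summing over dyadic $t$,
\[
\|\hat f-f\|_k^k\le C\epsilon^k+\frac C{m'}\sum_tt^{k-2}(t^{-d/s}+\log m').
\]
Since $\epsilon^{-2-d/s}=m'$, this is the stated bound.
\end{proof}

\subsection{Extrapolating the quadratic correction}

Polynomial approximation gains a logarithm in the effective sample size for discrete functionals \citep{jiao,wy}. \citet{kv} use it to estimate explained variance with an unknown covariance matrix. We apply this idea to the operator $G$.

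Let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$, and define the Fej\'er polynomial
\[
\Phi_L(y)=\frac{1-\mathsf T_L(1-2y)}{2L^2y},\qquad\text{so that}\quad
\Phi_L(\sin^2x)=\frac{\sin^2Lx}{L^2\sin^2x}.
\]
It has degree $L-1$, all its roots lie in $(0,1]$, and
\begin{equation}\label{eq:fejer}
\Phi_L(0)=1,\qquad 0\le\Phi_L(y)\le\min\{1,(L^2y)^{-1}\}\quad(0\le y\le1).
\end{equation}
Write $\Phi_L(1-y)=\sum_{i<L}\beta_iy^i$. Then $\sum_i\beta_i=1$. The roots of this polynomial are nonnegative, so its coefficients alternate in sign and $\sum_i|\beta_i|=|\Phi_L(2)|\le6^L$.

\begin{lemma}\label{l:quad}
Let $s<d/4$ and $0<\delta\le1/8$. Suppose $m$ i.i.d.\ pairs satisfy $X\in[-1,1]^d$, $\E[R\mid X]=g(X)$ with $g\in\cH^s(C)$, and $\var(R\mid X)\le C/q$. For any known measurable $w$ with $|w|\le1$, there is an estimator $\hat Q$ such that, uniformly over these laws and weights,
\[
\hat Q-\E[w(X)g(X)^2]=O_p\{(m\log m)^{-2s/d}+m^{\delta-1/2}/q\}.
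\]
\end{lemma}

\begin{proof}
By treating positive and negative parts separately, assume $w\ge0$. Take $\eta=1$ and $L=\lceil\delta\log m/4\rceil$. Choose the levels so that $K=2^{l^*d}\asymp mL$ and $J=2^{l_0d}\asymp m^{1/4}$. Replace $(z,R,g)$ by $\sqrt w\,(z,R,g)$, so that the target is $\E g(X)^2$.

Condition on which cube of level $l_0$ contains each observation. Divide the observations in each cube, in index order, into as few blocks of size at most $\lceil m/J\rceil$ as possible. There are at most $2J$ blocks, and they are independent. Within a block, the observations are i.i.d.\ from the conditional law on its cube. Under this law, Lemma \ref{l:approx} and $1-2s/d>1/2$ give
\begin{equation}\label{eq:rhoblock}
\rho_t(g)^2\le CK^{-2s/d}\{1+K/(Jt)\}\qquad\text{for all }t>0.
\end{equation}

For a block of size $k<2L$, report zero. Otherwise let $\ell=\lfloor k/(2L)\rfloor\ge k/(4L)$. Run \eqref{eq:sgd} on the first $L\ell$ observations and form
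\[
\check g=\sum_{i<L}\frac{\beta_i}\ell\sum_{j=i\ell}^{(i+1)\ell-1}g^{(j)} .
\]
Report the average of $R\,\check g(X)$ over the remaining observations, of which there are at least $k/2$. Let $\hat Q$ be the sum of the reports with weights $k/m$.

\emph{Bias.} Lemma \ref{l:sgd} gives $\E\check g=g-\Gamma(\cK)g$, where
\[
\Gamma(\lambda)=\frac{y\,\Phi_L(y)}{\ell\lambda},\qquad y=1-(1-\lambda)^\ell\le\ell\lambda .
\]
By \eqref{eq:fejer}, $0\le\Gamma(\lambda)\le\min\{1,(\ell L^2\lambda)^{-1}\}$. By \eqref{eq:spec} and \eqref{eq:rhoblock}, the report estimates the conditional mean of $g^2$ on its cube with bias at most $CK^{-2s/d}\{1+K/(JkL)\}$. The weighted sum of these biases is $O(K^{-2s/d})$.

The blocks that report zero have total weight at most $4JL/m=O(m^{-1/2})$. The weighted sum of the conditional means is an average of $m$ bounded i.i.d.\ variables, so it differs from the target by $O_p(m^{-1/2})$.

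\emph{Variance.} The $i$th inner average in $\check g$ equals $(i+1)\bar g_{(i+1)\ell}-i\bar g_{i\ell}$. So $\check g$ is a combination of $\bar g_\ell,\dots,\bar g_{L\ell}$ whose absolute coefficients sum to at most $\Lambda=2L6^L$. Lemma \ref{l:sgd} and Minkowski's inequality give
\[
\E\|\check g\|^2\le C\Lambda^2/q,\qquad
\var\ip g{\check g}\le C\Lambda^2\{(\ell q)^{-1}+\rho_\ell(g)^4\}.
\]
The variance of the report is therefore at most
\[
C\Lambda^2\Big[\frac L{kq^2}+K^{-4s/d}\Big\{1+\frac{K^2L^2}{J^2k^2}\Big\}\Big].
\]
Multiply by $(k/m)^2$ and sum over the blocks, using $\sum k=m$ and $\sum k^2\le2m^2/J$. The conditional variance of $\hat Q$ is at most $C\Lambda^2L^4\{(mq^2)^{-1}+K^{-4s/d}/J\}$. Since $\Lambda^2L^4\le Cm^{2\delta}\le CJ$, the lemma follows.
\end{proof}

\subsection{Completion of the proof}

Assume $\Delta_N\to0$. We may suppose that $s,a<d/2$. Otherwise $s+a>d/2$, and we replace each index that is at least $d/2$ by one slightly below $d/2$. This enlarges the model, after increasing $B$. It keeps $s+a>d/2$, and it keeps $s>d/4$ if $s$ was changed. Since $nq\le N$, we still have $\Delta_N\to0$.

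\emph{Initial estimates.} Apply Lemma \ref{l:pilot} to the majority observations in fold 1, with $\cF=\{\sigma(\xi):\xi\in\cH^s(B)\}$. This gives $\hat\xi\in\cH^s(B)$. Let $\tilde\alpha$ be the linear adjustment estimator described after Assumption \ref{a:pilot}.

If $a=0$, set $\hat r=1$. If $a>0$, toss $\lfloor n/8\rfloor$ fair coins, and let each select the group in fold 1 from which the next unused covariate is taken. The resulting pairs are i.i.d. The minority indicator has regression function $r/(1+r)$, and the covariate law is at least half the majority law. Lemma \ref{l:pilot} with $q=1$ gives a nonnegative $\hat r\in\cH^a(B)$ with $\|\hat r-r\|=O_p(n^{-a/(2a+d)})$.

Choose $l_0$ with $2^{l_0d}\asymp\log N$. On each cube of level $l_0$, let $\hat\phi$ be the value of the substitution estimate of $\phi$ at the center. The substitution estimates are equicontinuous, so this changes them by $o(1)$ uniformly. These estimates satisfy Assumption \ref{a:pilot}.

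\emph{The cubic remainder.} Lemma \ref{l:pilot} gives
\[
\|g\|_3^3=O_p\{(Nq)^{-3s/(2s+d)}+\log^2(Nq)/(Nq)\}.
\]
The second term is $o(\eN)$, and so is the first if $s>d/4$. If $s\le d/4$, the first term multiplied by $\sqrt{nq}\,q^2$ is at most $\sqrt{nq}\,qN^{-3s/(2s+d)}$. For $s<d/4$ this is $O(\Delta_N)$, since $3s/(2s+d)>2s/d$ and $1/(pq)\le N$. For $s=d/4$ it equals $\sqrt{pq^3}$, which tends to zero because $\Delta_N\to0$ then forces $pq\to0$. In all cases $q^2\|g\|_3^3=o_p(\eN)$.

\emph{The other terms.} Let $1/\log N\le\eta\to0$ and $2^{l^*d}\asymp\eta N$. Summing Lemma \ref{l:approx} over the cubes of level $l_0$ shows that $\rho(f)\le C(\eta N)^{-t/d}$ whenever $f$ has bounded H\"older norm of order $t<d/2$ on each such cube. For $t=0$ this is trivial. By \eqref{eq:F}, it applies to $g$, $u_1$ and $u_2/q$ with $t=s$, $a$ and $\min(s,a)$, respectively. Therefore
\begin{equation}\label{eq:Rholder}
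\cR\le C\{(\eta N)^{-(s+a)/d}+q(\eta N)^{-2s/d}\}+o_p(\eN).
\end{equation}

\emph{Case 1: $a\le s$ or $s\ge d/4$.} Here $\Delta'_N=\sqrt{nq}\,(\psi_1+qN^{-2s/d})\to0$. This is immediate if $a\le s$ or $s>d/4$, and follows from $pq\to0$ if $s=d/4$. Take $\eta=\max(\Delta_N',1/\log N)$. Both $(s+a)/d$ and $2s/d$ are less than one, so \eqref{eq:Rholder} gives $\cR=o_p(\eN)$. Theorem \ref{thm:normal} shows that $\hat\alpha$ is efficient.

\emph{Case 2: $a>s$ and $s<d/4$.} Take $\eta=\max(\Delta_N,1/\log N)$. From $\Delta_N\to0$ we have
\begin{equation}\label{eq:nq3}
nq^3=o\{(N\log N)^{4s/d}\}.
\end{equation}
By \eqref{eq:Rholder} and Theorem \ref{thm:normal}, the estimator of Section \ref{s:score} has error $O_p(\eN\log N)$. Compute it entirely within fold 1, project it on $\{|\alpha|\le B\}$, and use it as the new $\tilde\alpha$.

In \eqref{eq:Psi}, replace $\bP_0[\hat\phi b\hat g_1\hat g_2]$ by an estimate $\hat Q$ of $\ip w{g^2}$, where $w=\hat\phi\,\hat r\,b(\hat\mu,x^\top\tilde\alpha)$. Since $|w|\le Cq$, we obtain $\hat Q$ by applying Lemma \ref{l:quad} to each coordinate of $w/(Cq)$, on the majority residuals of fold 3, and rescaling.

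In the proof of Theorem \ref{thm:normal}, $I_1$ is unchanged. So is $I_2$, and $\rho(u_1)\rho(g)\le C(\eta N)^{-(s+a)/d}=o(\eN)$. The derivative of $\Psi$ loses its third term. It remains to bound the new $I_3=\bP_0[\hat\phi bg^2]-\hat Q$. By \eqref{eq:emp} and Lemma \ref{l:quad},
\[
I_3=O_p\Big\{\frac{q\|g\|_4^2}{\sqrt n}+q\|\hat r-r\|\,\|g\|_4^2+q|\tilde\alpha-\alpha^\star|\,\|g\|^2+q(N\log N)^{-2s/d}+N^{\delta-1/2}\Big\}.
\]
Lemma \ref{l:pilot} gives $\|g\|_4^2=O_p\{(Nq)^{-2s/(2s+d)}\}$, so the first term is $o_p(\eN)$. The second term divided by $\eN$ has order at most
\[
(nq^3)^{\frac d{4a+2d}}\,N^{-\frac{2s}{2s+d}}\,q^{\frac{3a}{2a+d}-\frac{2s}{2s+d}}
\le C(N\log N)^{\frac{2s}{2a+d}}N^{-\frac{2s}{2s+d}}\to0,
\]
by \eqref{eq:nq3} and $a>s$. The third divided by $\eN$ is $O_p(N^{-2s/(2s+d)}\log N)$. The fourth is $o(\eN)$ by \eqref{eq:nq3}.

The fifth divided by $\eN$ is $N^\delta\sqrt{pq}$. By \eqref{eq:nq3}, $(pq)^3\le pq^3\le CN^{4s/d-1}\log N$, so this tends to zero if we choose $\delta<(1-4s/d)/6$. Thus $I_3=o_p(\eN)$, and the modified estimator is efficient. \qed

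\section{Proof of Theorem \ref{thm:sharp}: necessity}\label{app:C}

By symmetry it suffices to consider the first coordinate of $\alpha^\star$. Let $\mathbf e_1$ be the first basis vector.

\begin{lemma}\label{l:lower}
There is a constant $C_0$ with the following property. For every sufficiently large $M$, there is $c_M>0$ such that whenever $0<\tau=\tau_N\le c_M\max(\psi_1,\psi_2)$, one can find two priors on $\cP_N(s,a)$ satisfying:
\begin{enumerate}
\item[(i)] $\alpha^\star$ is constant under each prior, and its two values differ by $\tau\mathbf e_1$;
\item[(ii)] the total variation distance between the two marginal laws of the data is at most $C_0\tau\sqrt{nq/M}+o(1)$.
\end{enumerate}
\end{lemma}

We first deduce the theorem. Suppose that $\Delta_N\ge c_1>0$ along a subsequence and that an efficient estimator exists. Take $\tau=t\eN$ with $t=\min(1,c_Mc_1/2)$. Test between the priors by comparing the first coordinate of the estimator with the midpoint of its two possible true values.

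By \eqref{eq:eff} and Step 2 of Appendix \ref{app:A}, the estimator is uniformly asymptotically normal with $V_{11}\le C$. The power of the test thus exceeds its size by at least $c_2t-o(1)$, where $c_2>0$ does not depend on $M$. This contradicts (ii) once $C_0/\sqrt M<c_2$, which proves necessity in (a).

If $\Delta_N\to\infty$, then $\tau=3t\eN$ is eventually allowed for any fixed $t$ and $M$. The same test shows that the limit inferior in (b) is at least $(1-3C_0t/\sqrt M)/2$. Letting $M\to\infty$ proves (b).

It remains to prove Lemma \ref{l:lower}. The first construction follows the correlated perturbations of \citet{robins09}. The second uses moment matching as in \citet{wy}; see \citet{zeng} for its use with discrete confounders. Below, the constants $c,C$ do not depend on $M$.

\subsection{Common structure}

Let $K$ be a $d$th power, and let $x_1,\dots,x_K$ be the centers of $K$ congruent subcubes of $[1/2,1]^d$. For $K>1$, $K^{-1}\sum_jx_jx_j^\top\succeq I/64$. Draw independent triples $(w_j,w_j',\lambda_j)$, with $w_j,w_j'\ge0$ of mean one and $\lambda_j\in\{-1,0,1\}$. The law of $(w_j,w'_j)$ is the same under both priors.

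The majority and minority covariate laws give $x_j$ masses proportional to $w_j$ and $w_j'$, respectively. Set
\[
\mu(x_j)=u_0+\epsilon_j\lambda_j,\qquad u_0=\sigma(0)=1/(1+q).
\]
Fix a small constant $c_0\le1/4$. If $0\le\epsilon_j\le c_0K^{-s/d}$, interpolation by disjoint smooth bumps extends the values $\sigma^{-1}\{\mu(x_j)\}$ to a function $\xi^\star\in\cH^s(B)$.

In both constructions, $\var(w_j)+\var(w_j')=o(K)$. With probability $1-o(1)$, the averages $\bar w$ and $\bar w'$ therefore lie in $[1/2,2]$, and $K^{-1}\sum_jw_j'x_jx_j^\top\succeq I/128$. On this event $\E_0XX^\top\succeq I/B$. Conditioning the priors on it changes total variation by $o(1)$, so we calculate without conditioning.

Consider the experiment with independent counts
\[
m_j\sim\text{Poisson}\{4(N-n)w_j/K\},\qquad n_j\sim\text{Poisson}(4nw_j'/K)
\]
of majority and minority observations at $x_j$. With probability $1-o(1)$ it has at least $N-n$ and $n$ observations in the two groups. Random selection then reproduces the original experiment. It is therefore enough to bound total variation in this Poisson experiment.

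Write $k_j=m_j+n_j$ and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The counts have the same law under both priors, and given the counts the outcomes at different points are independent. Let $H_j^2$ be the squared Hellinger distance between the two conditional laws of the outcomes at $x_j$. The squared total variation distance is at most $\sum_j\E H_j^2$. We shall show that
\begin{equation}\label{eq:goal}
\sum_j\E H_j^2\le Cnq\tau^2/M .
\end{equation}

Every Bernoulli parameter $qu$ below has $u\ge c$ and $qu\le1-c$. The $\chi^2$ divergence between two such laws is at most $Cq(u-u')^2$. By convexity, changing $\alpha^\star$ by $\tau\mathbf e_1$, with the law of $\lambda_j$ held fixed, costs at most $Cq\tau^2n_j$ in squared Hellinger distance at $x_j$.

\subsection{The confounding term $\psi_1$}

Take $MN\le K\le2^dMN$, $\epsilon_j=\epsilon=c_0K^{-s/d}$ and $\delta=c_0K^{-a/d}$. Let $w_j=1$ and $w_j'=1+\delta\gamma_j$, where the $\gamma_j$ are uniform signs. The values $r(x_j)=w_j'/\bar w'$ extend by bumps to a nonnegative function in $\cH^a(B)$.

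Under the first prior, $\alpha^\star=0$ and $\lambda_j$ is a sign with $\E[\lambda_j\mid\gamma_j]=\varrho_j\gamma_j$. Under the second, $\alpha^\star=\tau\mathbf e_1$ and $\lambda_j$ is an independent uniform sign. Given the counts, the mean of $\gamma_j$ is
\[
\bar\gamma(n_j)=\tanh\{n_j\operatorname{artanh}\delta-4n\delta/K\}.
\]
Thus $|\bar\gamma(n_j)|\le C\delta(n_j+n/K)$, and $\bar\gamma(1)\ge\delta/2$ for $M\ge16$. Define $\varrho_j$ by
\[
u_0+\epsilon\varrho_j\bar\gamma(1)=\tfrac12\{F(u_0+\epsilon,\tau x_{j1})+F(u_0-\epsilon,\tau x_{j1})\}.
\]
Since $F(u,0)=u$, we have $|\varrho_j|\le C\tau/(\epsilon\delta)$. This is at most one when $\tau\le c_M\psi_1$. The choice of $\varrho_j$ makes $H_j=0$ when $(m_j,n_j)=(0,1)$.

For other counts, let $Q_\pm$ be the outcome laws at $\alpha^\star=0$ and $\lambda_j=\pm1$. Then $H^2(Q_+,Q_-)\le Cqk_j\epsilon^2$. The mixture with weights $(1\pm t)/2$ has $\chi^2$ divergence from the equal mixture given by
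\[
\frac{t^2}2\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}\le t^2H^2(Q_+,Q_-).
\]
Take $t=\varrho_j\bar\gamma(n_j)$ and add the cost of changing $\alpha^\star$. This gives
\[
H_j^2\le Cq\tau^2\{n_j+(n_j+n/K)^2k_j\}\,1\{(m_j,n_j)\ne(0,1)\}.
\]
The Poisson means of $n_j$ and $k_j$ are $O(n/K)$ and $O(N/K)$, and both are bounded. Hence $\E[n_j^2k_j1\{k_j\ge2\}]$ and $(n/K)^2\E k_j$ are at most $CnN/K^2$. It follows that $\E H_j^2\le Cq\tau^2nN/K^2$, which proves \eqref{eq:goal}.

\subsection{The non-collapsibility term $\psi_2$}

Take $L=\lceil\log\{e/(pq)\}\rceil$, $MNL\le K\le2^dMNL$ and $w_j'=w_j$, so that $r=1$. We build a hidden sign that is correlated with a point being observed exactly once. At points observed more than once, it is almost perfectly balanced.

\emph{The masses.} Let $y_i=\sin^2\{i\pi/(4L)\}$. By the discrete orthogonality of cosines, every polynomial $f$ of degree less than $2L$ satisfies
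\[
f(0)=2\sum_{i=1}^{2L-1}(-1)^{i-1}f(y_i)-f(y_{2L}).
\]
Put $t_i=4L^2y_i\in[i^2,4L^2]$, and apply the identity to $y\mapsto\Phi_L(y)f(4L^2y)$. By \eqref{eq:fejer}, we obtain numbers $b_1,\dots,b_{2L}$ with $|b_i|\le8/t_i$ such that $\sum_ib_if(t_i)=f(0)$ whenever $\deg f\le L$. In particular, $Z=\sum_i|b_i|$ lies in $[1,14]$.

Let each $w_j$ have the law of a variable $w$ that equals $t_i$ with probability $|b_i|/(Zt_i)$ and is zero otherwise. Put $\chi(t_i)=\operatorname{sign}(b_i)$ and $\chi(0)=0$. Then
\begin{equation}\label{eq:mom}
\E w=1,\quad \E w^2\le16L,\quad \E[\chi(w)w]=1/Z,\quad \E[\chi(w)w^{1+i}]=0\quad(1\le i\le L).
\end{equation}

\emph{The posterior given the counts.} Let $\zeta=4N/K$, so that $k_j$ is Poisson with mean $\zeta w_j$. The posterior of $w_j$ depends on the counts only through $k_j$. Write $\pi_k=P(k_j=k)$ and $\chi_k=\E[\chi(w_j)\mid k_j=k]$. For $k\ge1$,
\[
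\pi_k\chi_k=\zeta\sum_{l\ge0}\frac{(-1)^l}{k!\,l!}\,\E[\chi(w)w(\zeta w)^{k-1+l}].
\]
By \eqref{eq:mom}, the terms with $1\le k-1+l\le L$ vanish. Also $\zeta w\le16L/M$, and
\[
\sum_{k+l=i+1}\frac{k^2}{k!\,l!}\le\frac{(i+1)^22^{i+1}}{(i+1)!}\le\frac{2\cdot4^i}{i!}.
\]
Using $i!\ge(L/e)^i$ for $i>L$ and $e^{-L}\le pq$, we obtain, for $M\ge64e^2$,
\begin{equation}\label{eq:tail}
|\pi_1\chi_1-\zeta/Z|+\sum_{k\ge2}k^2\pi_k|\chi_k|
\le2\zeta\sum_{i>L}(64e/M)^i\le C\zeta pq/M .
\end{equation}
Since $\pi_1\le\zeta$, this gives $\chi_1\ge1/20$ for large $M$.

\emph{The priors.} Given $w_j$, let $\lambda_j$ be symmetric. Under the first prior, $\alpha^\star=\mathbf e_1$ and $P(\lambda_j\ne0\mid w_j)=\{1-\chi(w_j)\}/2$. Under the second, $\alpha^\star=(1+\tau)\mathbf e_1$ and this probability is $\{1+\chi(w_j)\}/2$. Given $k_j=k$, the two probabilities are $(1\mp\chi_k)/2$.

A single majority observation has the same law under both priors. For a single minority observation, define
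\[
D_\epsilon(t)=\tfrac12\{F(u_0+\epsilon,t)+F(u_0-\epsilon,t)\}-F(u_0,t).
\]
For $t\in[1/2,2]$ and $\epsilon\le1/4$, \eqref{eq:F} gives $D_\epsilon(t)\le-cq\epsilon^2$ and $|D_\epsilon(t)|+|D_\epsilon'(t)|\le Cq\epsilon^2$. With $x=x_{j1}$ and $\epsilon_j=\epsilon$, the mean of $W$ under the second prior minus its mean under the first is
\[
F(u_0,x+\tau x)-F(u_0,x)+\tfrac{1+\chi_1}2\{D_\epsilon(x+\tau x)-D_\epsilon(x)\}+\chi_1D_\epsilon(x).
\]
This is positive at $\epsilon=0$ and is at most $C\tau-cq\epsilon^2$. By continuity it vanishes at some $\epsilon_j$ with $q\epsilon_j^2\le C\tau$. The requirement $\epsilon_j\le c_0K^{-s/d}$ holds when $\tau\le c_M\psi_2$. With this choice, $H_j=0$ whenever $k_j\le1$.

\emph{Points observed more than once.} Fix counts with $k_j=k\ge2$, and let $\alpha^\star=\mathbf e_1$. Let $Q_0$ be the outcome law for $\lambda_j=0$, and $Q_1$ the equal mixture over $\lambda_j=\pm1$. Write $1+\ell_i^\pm$ for the likelihood ratio of the $i$th outcome under $\lambda_j=\pm1$ against $\lambda_j=0$. In $L_2(Q_0)$,
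\[
\|\ell_i^\pm\|^2\le Cq\epsilon_j^2\le C\tau,\qquad
\|\ell_i^++\ell_i^-\|^2\le Cq(q\epsilon_j^2)^2\le C\tau^2 .
\]
The $\chi^2$ divergence of $Q_1$ from $Q_0$ is
\[
\frac14\sum_{\iota,\iota'\in\{+,-\}}\ \prod_{i=1}^k\big(1+\ip{\ell_i^\iota}{\ell_i^{\iota'}}\big)-1
\le Ck\tau^2+(e^{Ck\tau}-1-Ck\tau).
\]
Hence $H^2(Q_0,Q_1)\le Ck^2\tau^2$ if $k\tau\le1$. The same bound is trivial otherwise.

Two mixtures of $Q_0$ and $Q_1$ whose weights differ by $|\chi_k|$ have squared Hellinger distance at most $|\chi_k|H^2(Q_0,Q_1)$, by convexity. Adding the cost of changing $\alpha^\star$ gives
\[
H_j^2\le C\tau^2\big(qn_j+k_j^2|\chi_{k_j}|\big)1\{k_j\ge2\}.
\]
By \eqref{eq:mom},
\[
\E[n_j1\{k_j\ge2\}]\le\E[n_j(k_j-1)]=(4n/K)\,\zeta\,\E w^2\le Cn/(KM).
\]
By \eqref{eq:tail}, $\E[k_j^2|\chi_{k_j}|1\{k_j\ge2\}]\le Cnq/(KM)$. Summing over $j$ proves \eqref{eq:goal}.

Using whichever construction corresponds to the larger of $\psi_1$ and $\psi_2$ completes the proof of Lemma \ref{l:lower}, and hence of Theorem \ref{thm:sharp}. \qed

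\end{document}
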